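# The Price of an Unspecified Covariate Distribution in Conditional Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional goodness-of-fit test has to work whatever the distribution of the covariate. We determine what this costs for a smooth model $p(y|x)$, with $x\in[0,1]^{d_x}$ and $y\in\mathbb R^{d_y}$, and $s$-Hölder departures measured in total variation. We show that 1) with the best kernels that can be fixed in advance, the Kernel Conditional Stein Discrepancy (KCSD) test has separation rate $n^{-\beta}$ up to logarithms, where
$$\beta=\min\Big\{\frac{2s}{4s+2d_x+d_y},\ \frac1{1+\min(d_x,3)}\Big\},$$
so that for $d_x\ge3$ no such kernel beats $n^{-1/4}$, however smooth the departure; 2) the best rate of any test is $n^{-2s/(4s+d_x+d_y)}\vee n^{-3s/(4s+2d_x+d_y)}$, which is slower than the rate for a known covariate distribution exactly when $d_x>4s+d_y$; and 3) the KCSD attains this rate, still without the normalizing constant, once its covariate kernel is replaced by a Gaussian process posterior covariance. We also find the exact gain from unlabeled covariates.

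## 1 INTRODUCTION

A conditional density model describes a response given a covariate and is silent about the covariate itself. Real covariates often pile up at a few values or lie close to a surface. A test of the model should remain powerful in these cases.

Jitkrittum, Kanagawa and Schölkopf (2020) extended the kernel Stein test (Chwialkowski et al., 2016; Liu et al., 2016) to conditional models. Their KCSD test leaves the covariate distribution $r_x$ unspecified, a feature they single out as separating the problem from testing a joint model. They prove consistency against fixed alternatives. Matteucci and Kalinke (2026) carry the construction over to general domains. Consistency leaves open how small a departure can be detected uniformly in $r_x$.

One line of work gives such rates for well-behaved designs. For smoothness $s$ in dimension $d$, the classical rate is $n^{-2s/(4s+d)}$ (Ingster, 1987; see Guerre and Lavergne, 2005, for regression). In the unconditional problem it is attained by a Gaussian kernel whose bandwidth is fixed in advance (Li and Yuan, 2019). A second line regularizes the kernel by a covariance operator (Harchaoui et al., 2007; Balasubramanian et al., 2021). Hagrass et al. (2024) do so for Stein tests, and Sang et al. (2026) for regression tests with auxiliary covariates. Hagrass et al. also show that the unregularized Stein test is suboptimal. Their smoothness classes are defined through the kernel and the null law, so that result does not compare all kernels on one class.

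A third line concerns discrete distributions. There, heavy atoms at unknown positions are known to make closeness and independence testing harder (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Diakonikolas and Kane give a matching remedy, called flattening.

In this work we find two limits on improving the KCSD test. The first (Section 3) is the exact exponent attainable by choosing its kernels in advance, among all kernels, including operator-valued ones. The obstruction at high smoothness is geometric: the covariates can hug the surface on which the departure changes sign. The second (Section 4) is the exact rate attainable by any test. Its lower bound adapts the discrete constructions just cited. Its upper bound rests on a kernel version of flattening that needs no assumption on $r_x$. To our knowledge, neither limit was known.

## 2 BACKGROUND

We recall the KCSD in Section 2.1 and flattening in Section 2.2.

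### 2.1 KERNEL CONDITIONAL STEIN DISCREPANCY (KCSD)

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. with $x_i\sim r_x$ and $y_i\sim r(\cdot|x_i)$. Write $\mathbf s_p=\nabla_y\log p(y|x)$. Let $l$ be a kernel on responses and $K$ an operator-valued kernel on covariates, with feature operators $K_x$. Jitkrittum et al. (2020) use
$$\Phi(x,y)=K_x\big[l(y,\cdot)\mathbf s_p+\nabla_yl(y,\cdot)\big],\qquad H_p(z,z')=\langle\Phi(z),\Phi(z')\rangle .$$
The KCSD and its unbiased estimator are
$$D=\|\mathbb E_r\Phi\|^2,\qquad \widehat D=\frac1{n(n-1)}\sum_{i\ne j}H_p(z_i,z_j).$$
The subscript in $\mathbb E_r$ and $\mathbb P_r$ names the conditional law of the data; the covariate law is always $r_x$. The usual choice is $K=kI$ for a scalar kernel $k$. The Finite Set Conditional Discrepancy (FSCD) of the same paper, at given test locations, is the special case of a particular finite-rank $k$.

We call $(K,l)$ *admissible* if $\Phi$ is a measurable map into a separable Hilbert space, $\mathbb E_p[\Phi|x]=0$, and $\sup_x\mathbb E_p[\|\Phi\|^2|x]<\infty$. Let $\sigma^2=\mathbb E_pH_p(z,z')^2$ for independent $z,z'$. Under the null, $n\widehat D$ converges to a centered weighted sum of $\chi_1^2$ variables with variance $2\sigma^2$. The KCSD test rejects when $n\widehat D$ exceeds the $(1-\alpha)$-quantile $\gamma_{1-\alpha}$ of this limit. Both $\sigma$ and $\gamma_{1-\alpha}$ depend on $r_x$.

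### 2.2 FLATTENING

On a finite set, a collision statistic is noisy when the underlying distribution has a large $\ell_2$ norm. Diakonikolas and Kane (2016, Lemma 2.6) draw about $N$ preliminary samples and split each element seen $a$ times into $a+1$ equal parts. This brings the expected squared $\ell_2$ norm down to $1/N$. The method applies to histograms, but a histogram cannot exploit smoothness $s>1$.

## 3 THE LIMIT OF THE KCSD OVER ALL KERNELS

In this section the kernels may depend on $n$, $s$ and $p$, but not on the data. Complete proofs of all results are in Section A.

**Problem Setting** Let $\mathcal X=[0,1]^{d_x}$, with $d_x,d_y\ge1$ and $d=d_x+d_y$. Fix a conditional density $p$ that is positive and infinitely differentiable on $\mathbb R^{d}$. Fix $s,L>0$ and $\alpha\in(0,1/2)$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest ones. Let $\mathcal R$ be the set of conditional densities that for $x\in\mathcal X$ have the form
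$$r=(1+u)p,\qquad \|u\|_{C^s(\mathbb R^d)}\le L,\qquad u(x,y)=0\ \text{ for }y\notin[0,1]^{d_y}.$$
The covariate law $r_x$ is any probability measure on $\mathcal X$. The size of a departure is
$$\Delta=\iint|r(y|x)-p(y|x)|\,dy\,r_x(dx),$$
which is twice the total variation distance between the two joint laws. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,s,L,d_x,d_y,\alpha$ unless stated otherwise. We abbreviate
$$d_*=d_x+\tfrac12d_y,\qquad\kappa=\min(d_x,3),\qquad\beta=\min\Big\{\frac{s}{2s+d_*},\frac1{1+\kappa}\Big\}.$$

**Rationale** The setting includes Gaussian regression with smooth mean and variance functions. Confining departures to a compact set of responses removes the difficulties that Stein tests have with tails and with well-separated modes. Any remaining loss is due to the covariate.

Our first result says that every kernel misses some departure of size $n^{-\beta}$.

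**Theorem 1 (No kernel beats $n^{-\beta}$).** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $n\ge2$ and every admissible $(K,l)$, there are a density $r_x$ and an $r\in\mathcal R$ with $\Delta\ge c_\eta n^{-\beta}$ such that*
$$\mathbb P_r(n\widehat D>\gamma+\eta\sigma)\le\mathbb P_p(n\widehat D>\gamma)+\eta\qquad\text{for all }\gamma\in\mathbb R.\tag{1}$$

*Proof (sketch).* Put half of the covariates where the kernel is noisiest, and let the model be correct there. For the first term in $\beta$, spread the other half over small bumps with random signs. For the second, let the departure be locally affine in $x$, and put the other half within distance $t$ of its zero set. Then $\Delta\asymp t$, but the two sides of the zero set nearly cancel in $\mathbb E_r\Phi$. The Radon transform in $\mathbb R^\kappa$ gains $(\kappa-1)/2$ derivatives in $L^2$ (Natterer, 1986). So however rough the kernel, some position of the zero set gives $D\lesssim t^{1+\kappa}\sigma$. See Section A.1. ∎

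The threshold in (1) is arbitrary and may use knowledge of $r_x$. For the threshold of the KCSD test, the margin $\eta\sigma$ can be absorbed into the nominal level.

**Corollary 2.** *For every $n\ge2$ and every admissible $(K,l)$, there are a density $r_x$ and an $r\in\mathcal R$ with $\Delta\ge cn^{-\beta}$ such that*
$$\mathbb P_r(n\widehat D>\gamma_{1-\alpha})\le\mathbb P_p(n\widehat D>\gamma_{1-2\alpha})+\alpha .$$

In particular, if the test holds its level when run at $2\alpha$, its power at level $\alpha$ is at most $3\alpha$.

### 3.1 A KERNEL THAT ATTAINS THE LIMIT

On $[-\pi,\pi]^j$ we use the real orthonormal basis $e_\omega(x)=(2\pi)^{-j/2}(\cos\omega^\top x+\sin\omega^\top x)$, $\omega\in\mathbb Z^j$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Fix a smooth $\chi$ that is supported in $(-\pi,\pi)^{d_y}$ and equals one near $[0,1]^{d_y}$. For finitely supported weights $\mu_\omega,\lambda_\nu\ge0$, take $K=kI$ and
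$$k(x,x')=\sum_\omega\mu_\omega e_\omega(x)e_\omega(x'),\qquad l(y,y')=\chi(y)\chi(y')\sum_\nu\frac{\lambda_\nu}{\langle\nu\rangle^2}e_\nu(y)e_\nu(y').\tag{2}$$

**Theorem 3.** *Let $\mu_\omega=\langle\omega\rangle^{-d_x}$ and $\lambda_\nu=\langle\nu\rangle^{-d_y/2}$ for $|\omega|_\infty,|\nu|_\infty\le n^6$, and let all other weights be zero. For large $n$ there is a threshold $\gamma\asymp\log^{3/2}n$ such that, for every $r_x$,*

1. *$\mathbb P_p(n\widehat D>\gamma-\sigma)\le\alpha$ and $\gamma\ge\gamma_{1-\alpha}$;*
2. *$\mathbb P_r(n\widehat D>\gamma)\ge1-\alpha$ for all $r\in\mathcal R$ with $\Delta\ge Cn^{-\beta}\log^3n$.*

The exponent $\beta$ is therefore exact for all $s,d_x,d_y$, and the kernels that attain it do not depend on $s$. As $s\to\infty$, it tends to $1/2$ with one covariate, to $1/3$ with two, and to $1/4$ with three or more.

## 4 THE LIMIT OVER ALL TESTS

We now allow any test, possibly randomized, with full knowledge of $p$. The test may also see $N-n\ge0$ further independent draws from $r_x$ that have no responses. Thus $N$ is the total number of covariates, and $N=n$ is the original problem.

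Say that a test *detects* $\varepsilon$ if, for every $r_x$, it has level $\alpha$ and has power at least $1-\alpha$ against all $r\in\mathcal R$ with $\Delta\ge\varepsilon$. Define
$$\rho=n^{-\frac{2s}{4s+d_x+d_y}}\ \vee\ (n^2N)^{-\frac{s}{4s+2d_x+d_y}}.\tag{3}$$

**Theorem 4 (No test beats $\rho$).** *For large $n$ and all $N\ge n$, no test detects $c\rho$. This remains true if $r_x$ is required to have a density.*

*Proof (sketch).* The first term is classical. For the second, divide $\mathcal X$ into more than $N$ cells and perturb each with random signs. Only cells with two or more responses carry information. Now make about $N$ randomly chosen cells heavy, with the model correct on them. A cell that is hit twice is then probably heavy, which dilutes the evidence. See Section A.4. ∎

### 4.1 HYPOTHESIS TESTING WITH A FLATTENED KCSD

**Proposed statistic** Let $k(x,x')=\phi(x)^\top\phi(x')$, with $\phi(x)\in\mathbb R^q$ and $|\phi|\le1$. Given covariates $x'_1,\dots,x'_t$, define
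$$k_t(x,x')=\phi(x)^\top A_t^{-1}\phi(x'),\qquad A_t=I+\sum_{i\le t}\phi(x_i')\phi(x_i')^\top.\tag{4}$$
This is the posterior covariance of a Gaussian process with prior covariance $k$, observed at the $x_i'$ with unit noise. Up to scale, it is also the Tikhonov-regularized kernel with parameter $1/t$. At so small a parameter the empirical covariance need not concentrate. The next bound replaces concentration. When $\phi$ consists of cell indicators, it gives the flattening lemma up to a constant.

**Proposition 5 (Flattening for kernels).** *If $x,x',x_1',\dots,x_t'$ are i.i.d. from any distribution and $t\ge1$, then*
$$\mathbb E\,k_t(x,x')^2\le\frac4t\min\Big\{1,\frac{4q}t\Big\}.$$

Let $M$ be the smallest power of two with $M\ge\rho^{-1/s}$. In (2), take $\lambda_\nu=1$ and $\mu_\omega\propto\langle\omega\rangle^{-s-d_x/2}$ for $|\nu|_\infty,|\omega|_\infty\le M$, with all other weights zero and $\sum_\omega\mu_\omega=1$. Then $\phi=(\sqrt{\mu_\omega}e_\omega)_\omega$ satisfies $|\phi|\le1$. Set aside $n'=\lfloor n/2\rfloor$ labeled pairs, and form $k_t$ from the other $t=N-n'$ covariates. The *flattened KCSD* is $\widehat D$ computed on the $n'$ pairs with kernels $k_tI$ and $l$.

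**Test threshold** Reject when
$$n'\widehat D>\frac{2\bar\sigma}{\sqrt\alpha},\qquad\bar\sigma^2=\frac{C_1M^{d}}{N(N+M^{d_x})}.$$
The constant $C_1$ depends on $p$ only through a bound on $\mathbf s_p$ over $\mathcal X\times[-\pi,\pi]^{d_y}$. The normalizing constant is not needed.

**Theorem 6 (The flattened KCSD is optimal).** *For large $n$ and all $N\ge n$, the flattened KCSD test detects $C\rho$.*

Theorems 4 and 6 show that $\rho$ is the minimax rate, with no logarithmic gap. If $r_x$ is known, the rate is the first term of (3): its lower bound uses a single $r_x$, and a test can simulate as many covariates as it wishes. If $r_x$ is unknown, that rate is attainable if and only if $N\gtrsim n^{2d_x/(4s+d)}$. For $N=n$ this fails exactly when $d_x>4s+d_y$.

## 5 EXAMPLES

**1. The three exponents** The table gives the exponent $b$ in the rate $n^{-b}$ for $N=n$. The first three rows have the dimensions of the quadratic, taxi and heteroscedastic problems in Jitkrittum et al. (2020).

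| $(d_x,d_y,s)$ | Best test, $r_x$ known | Best test, $r_x$ unknown | KCSD, best fixed kernels |
|---|---|---|---|
| $(1,1,2)$ | $2/5$ | $2/5$ | $4/11$ |
| $(2,2,4)$ | $2/5$ | $2/5$ | $1/3$ |
| $(3,1,4)$ | $2/5$ | $2/5$ | $1/4$ |
| $(10,1,1)$ | $2/15$ | $3/25$ | $2/25$ |

The last exponent is strictly the smallest for every $(d_x,d_y,s)$.

**2. Tuning the bandwidth does not help** The hard instance in Theorem 1 depends on the kernel. The following single instance defeats all translation-invariant kernels. It is our only lower bound in which $r_x$ has no density.

Let $d_x=3$ and $p(\cdot|x)=\mathcal N(0,I)$, and let $x_0$ be the center of $\mathcal X$. Fix a smooth $\psi$ with compact support in $(0,1)^{d_y}$, $\int\psi=0$ and $\int|\psi|=1$. For a small constant $c_0$, put
$$r(y|x)=p(y|x)+c_0\big(|x-x_0|^2-\tfrac1{16}\big)\psi(y).$$
For $0<t\le1/32$, let $r_x$ put mass $1/4$ uniformly on each of the spheres $|x-x_0|^2=\frac1{16}\pm t$, and mass $1/2$ at one point with $|x-x_0|^2=\frac1{16}$. Then $\Delta=c_0t/2$.

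**Proposition 7.** *If $t\le c_\eta n^{-1/4}$, then (1) holds in this example for every admissible $(kI,l)$ with $k$ a continuous translation-invariant kernel on $\mathbb R^3$.*

The kernels may thus be tuned on an independent training set, or by an oracle. In contrast, the flattened KCSD detects this departure at $t=n^{-b}$ for any $b<1/2$, by Theorem 6 with $s$ and $L$ large.

## 6 CONCLUSION

We have found the best separation exponent of the KCSD over all fixed kernels, and the minimax rate over all tests. The two always differ polynomially, and letting the kernel see held-out covariates through (4) closes the gap. Several questions remain. We have not removed the logarithm in Theorem 3, and the test of Theorem 6 uses $s$. The FSCD with optimized locations is subject to Theorem 4, but we do not know its exact rate. Composite null hypotheses are also left open.

# Supplementary

## A PROOFS

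We begin by stating the known results that the proofs use. The degree of a trigonometric polynomial is its largest degree in any one variable.

**Lemma 8 (Jackson; Timan, 1963, Chapter 5).** *A $2\pi$-periodic $f\in C^s(\mathbb R^d)$ is, for each integer $R\ge1$, within $C_{s,d}\|f\|_{C^s}R^{-s}$ in supremum norm of a trigonometric polynomial of degree at most $R$.*

**Lemma 9 (Carbery and Wright, 2001).** *If $f\ne0$ is a polynomial of degree at most two in independent Gaussian variables, or an $L^2$ limit of such, then $\mathbb P(|f|\le t)\le C(t/\|f\|_{L^2})^{1/2}$ for an absolute constant $C$.*

**Lemma 10 (Crofton; Santaló, 1976).** *A smooth curve $x\mapsto g(x)$ on the unit sphere of a Euclidean space has length $\pi\,\mathbb E\,\#\{x:\theta^\top g(x)=0\}$, where $\theta$ is uniform on the sphere.*

Hoeffding's formula (Serfling, 1980, Section 5.2) shows that a U-statistic $U$ with symmetric kernel $G$ and $n\ge2$ satisfies
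$$\operatorname{Var}U\le\frac4n\,\mathbb E\big(\mathbb E[G|z_1]\big)^2+\frac4{n^2}\,\mathbb EG^2.\tag{5}$$
Under any law, $\mathbb EH_p^2=\|\mathbb E\,\Phi\otimes\Phi\|_{\rm HS}^2$. Hence, for every vector $f$,
$$\mathbb E\langle\Phi,f\rangle^2\le(\mathbb EH_p^2)^{1/2}\|f\|^2.\tag{6}$$

**Bump alternatives** Let $\psi$ be as in Section 5. Fix a smooth $\zeta$ with values in $[0,1]$ and compact support in $(0,1)^{d_x}$, equal to one on $[\frac14,\frac34]^{d_x}$. For an integer $M\ge2$, put $m_x=M^{d_x}$ and $m_y=M^{d_y}$. For $i\in\{0,\dots,M-1\}^{d_x}$ and $j\in\{0,\dots,M-1\}^{d_y}$, let $\zeta_i(x)=\zeta(Mx-i)$ and $\psi_j(y)=\psi(My-j)$. *Cell* $i$ is $(i+[0,1]^{d_x})/M$, and its *core* is $(i+[\frac14,\frac34]^{d_x})/M$. Define
$$r_\tau=p+\varepsilon\sum_{i,j}\tau_{ij}\zeta_i\psi_j,\qquad\tau_{ij}\in\{-1,0,1\},\qquad\varepsilon=c_0M^{-s}.\tag{7}$$
The bumps have disjoint supports and $1/p$ is smooth. So for all small $c_0$ we have $r_\tau\in\mathcal R$ and $|r_\tau/p-1|\lesssim\varepsilon$. On the core of a cell whose signs are all nonzero, $\int|r_\tau-p|\,dy=\varepsilon$.

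### A.1 PROOF OF THEOREM 1

**Lemma 11.** *Let $\delta=\eta^3/57$ and $r=(1+u)p$. If $|u(x,\cdot)|\le\delta$ for $r_x$-almost all $x$ and $nD\le\delta\sigma$, then (1) holds.*

*Proof.* Take i.i.d. maximal couplings $(z_i,z_i')$ of the null joint law $P$ and the alternative $(1+u)P$. Restricted to the event $z_i\neq z_i'$, the laws of $z_i$ and $z_i'$ are $u_-P$ and $u_+P$, and both are at most $\delta P$.

The difference $U$ between the two statistics is a U-statistic with mean $D$ and kernel $G=H_p(z_1',z_2')-H_p(z_1,z_2)$. This kernel vanishes unless one of the two couplings fails, so
$$\mathbb EG^2\le4\delta(1+\delta)\sigma^2+4\delta\sigma^2\le12\delta\sigma^2 .$$
Also $\mathbb E[G|z_1,z_1']=\langle\Phi(z_1'),\mathbb E_r\Phi\rangle$, whose second moment is at most $2\sigma D$ by (6). By (5),
$$\mathbb E(nU)^2\le n^2D^2+8n\sigma D+48\delta\sigma^2\le57\delta\sigma^2 .$$
Thus $\mathbb P(nU>\eta\sigma)\le\eta$, which gives (1). ∎

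**The noisy set.** Let $\Sigma_x=\mathbb E_p[\Phi\otimes\Phi|x]$, and let $\sigma_*$ be the Lebesgue essential supremum of $\|\Sigma_x\|_{\rm HS}$ on $\mathcal X$. If $\sigma_*=0$, then $\widehat D=0$ almost surely for every density $r_x$, and (1) is trivial.

Otherwise, by separability, there is a set $S$ of positive measure on which $\|\Sigma_x\|_{\rm HS}\ge3\sigma_*/4$ and $\Sigma_x$ stays in a ball of diameter $\sigma_*/4$. We may replace $S$ by any subset of positive measure. We take
$$r_x=\tfrac12{\rm Unif}(S)+\tfrac12{\rm Unif}(S'),$$
with $S'$ chosen below and $r=p$ on $S$. The average of $\Sigma_x$ over $S$ has norm at least $\sigma_*/2$. Adding one positive operator to another cannot decrease the Hilbert–Schmidt norm, so $\sigma\ge\sigma_*/4$.

**The exponent $s/(2s+d_*)$.** Let $M=\lceil n^{1/(2s+d_*)}\rceil$, and shrink $S$ so that it lies in one cell. Use (7) with zero signs in that cell and independent uniform signs $\pm1$ elsewhere. Let $S'$ be the union of the other cores. Then $\Delta=\varepsilon/2$.

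Put $F_j(x)=\int\psi_j(y)\Phi(x,y)\,dy$. This is the image of $\psi_j/p$ under the operator $V_xg=\mathbb E_p[g\Phi|x]$ on $L^2(p(\cdot|x))$, and $V_xV_x^*=\Sigma_x$. The $m_y$ functions $\psi_j/p$ are orthogonal, with squared norms $O(1/m_y)$. Cauchy–Schwarz applied to the diagonal of $V_x^*V_x$ gives, for almost all $x$,
$$\sum_j\|F_j(x)\|^2\lesssim m_y^{-1}\,m_y^{1/2}\,\|V_x^*V_x\|_{\rm HS}\le\sigma_*m_y^{-1/2}.$$
Let $\bar F_{ij}$ be the average of $F_j$ over core $i$. Then $\mathbb E_r\Phi=\frac{\varepsilon}{2(m_x-1)}\sum_{i,j}\tau_{ij}\bar F_{ij}$. Averaging over the signs,
$$\mathbb E_\tau D\lesssim\frac{\varepsilon^2\sigma_*}{m_x\sqrt{m_y}}=c_0^2M^{-2s-d_*}\sigma_*\lesssim\frac{c_0^2\sigma}n .$$
For small $c_0$, some $\tau$ therefore satisfies the conditions of Lemma 11. This completes the proof when $d_x=1$.

**The exponent $1/(1+\kappa)$, for $d_x\ge2$.** Shrink $S$ so that it lies in one of the halves $\{x_1\le\frac12\}$ and $\{x_1\ge\frac12\}$ of $\mathcal X$. Let $w\in\mathbb R^\kappa$ be the first $\kappa$ coordinates of $x$, measured from the center of the other half. Fix a smooth $\zeta_0(w)$ that is one for $|w|\le\frac18$ and zero for $|w|\ge\frac14$. For a unit vector $\theta$, $|b|\le\frac1{16}$ and $t\le\frac1{32}$, put
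$$r=p+c_0\zeta_0(w)(\theta^\top w-b)\psi(y),\qquad S'=\{x\in\mathcal X:|w|\le\tfrac18,\ |\theta^\top w-b|\le t\}.$$
For a small fixed $c_0$ we have $r\in\mathcal R$. The cross-sections of $S'$ perpendicular to $\theta$ have area of order one. Hence ${\rm vol}(S')\asymp t$ and $\Delta\asymp t$, while $|u|\lesssim t$ on $S\cup S'$.

Let $F(w)$ be the integral of $1\{|w|\le\frac18\}\int\psi\Phi\,dy$ over the remaining coordinates of $x$. As above, $\|F(w)\|^2\lesssim\sigma_*$ almost everywhere. With $g(v)=v1\{|v|\le t\}$,
$$D\lesssim t^{-2}\|I(\theta,b)\|^2,\qquad I(\theta,b)=\int g(\theta^\top w-b)F(w)\,dw .$$
Since $g$ is odd, its Fourier transform satisfies $|\hat g(\omega)|\le t^2\min(1,t|\omega|)$. As $\kappa\le3$, this gives $|\hat g(\omega)|^2\le t^4(t|\omega|)^{\kappa-1}$. Apply Plancherel's identity in $b$, pass from polar coordinates, and apply it again in $\mathbb R^\kappa$:
$$\int_{|\theta|=1}\int_{\mathbb R}\|I\|^2\,db\,d\theta\asymp\int_{|\theta|=1}\int_{\mathbb R}|\hat g(\omega)|^2\|\hat F(\omega\theta)\|^2\,d\omega\,d\theta\lesssim t^{3+\kappa}\int\|F\|^2\,dw .$$
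So some $\theta$ and some $|b|\le\frac1{16}$ give $D\lesssim t^{1+\kappa}\sigma$. Take $t$ to be a small multiple of $n^{-1/(1+\kappa)}$ and apply Lemma 11. ∎

### A.2 PROOF OF COROLLARY 2

The limiting null law gives mass at least $\alpha$ to $[\gamma_{1-2\alpha},\gamma_{1-\alpha}]$ and has variance $2\sigma^2$. By Lemma 9, $\gamma_{1-\alpha}-\gamma_{1-2\alpha}\ge c\alpha^2\sigma$. Apply Theorem 1 with $\eta=\min(\alpha,c\alpha^2)$ and $\gamma=\gamma_{1-2\alpha}$. ∎

### A.3 PROOF OF THEOREM 3

We first reduce the problem to a smooth vector-valued regression. Define
$$\xi_\nu(x,y)=\langle\nu\rangle^{-1}\big[\chi e_\nu\,\mathbf s_p+\nabla_y(\chi e_\nu)\big]\in\mathbb R^{d_y},\qquad a_\nu(x)=\mathbb E_r[\xi_\nu|x].$$
Write $a=(a_\nu)_\nu$, and write $|\cdot|$ also for the $\ell^2$ norm. For $l$ as in (2) and any scalar kernel $k$,
$$H_p(z,z')=k(x,x')\sum_\nu\lambda_\nu\,\xi_\nu(z)^\top\xi_\nu(z').$$

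**Lemma 12.** *For every $r\in\mathcal R$ and every $r_x$:*

1. *$\sigma_r^2:=\mathbb E_rH_p^2\lesssim\mathbb E\,k(x,x')^2\sum_\nu\lambda_\nu^2$.*
2. *$\int|a|\,dr_x\gtrsim\Delta$.*
3. *The function $a$ extends to the torus $[-\pi,\pi]^{d_x}$ with $|a|\lesssim1$. For each integer $R\ge1$ there is a trigonometric polynomial $a^{(R)}$ of degree at most $R$, with $a^{(R)}_\nu=0$ for $|\nu|_\infty>R$, such that $\sup_x|a-a^{(R)}|\le C_0R^{-s}$.*

*Proof.* For $v=(v_\nu)\in\ell^2$, let $f=\sum_\nu v_\nu e_\nu/\langle\nu\rangle$. Since $\nabla e_\nu=\nu e_{-\nu}$, the map $v\mapsto f$ is an isometry onto the periodic vector fields with the Sobolev norm $H^1$. Moreover $\langle v,\xi\rangle=p^{-1}{\rm div}_y(p\chi f)$.

(1) On $\mathcal X\times[-\pi,\pi]^{d_y}$ the score is bounded. Together with $\int p\,dy=1$, this bounds $p$, and hence $r\le(1+L)p$. So $\mathbb E_r[\langle v,\xi\rangle^2|x]\lesssim|v|^2$. Equivalently, $B_x=\mathbb E_r[\xi\xi^\top|x]\preceq CI$. With $\Lambda$ the diagonal matrix of the weights $\lambda_\nu$,
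$$\mathbb E_r[H_p^2|x,x']=k(x,x')^2\operatorname{tr}(\Lambda B_x\Lambda B_{x'})\lesssim k(x,x')^2\operatorname{tr}\Lambda^2 .$$

(2) A compactly supported divergence integrates to zero, and $\chi=1$ near the support of $u$. So
$$\langle v,a(x)\rangle=\int u\,{\rm div}_y(pf)\,dy.\tag{8}$$
Fix $x$. Subtract from $u(x,\cdot)$ its translate by $(2,0,\dots,0)$. The result $\tilde u$ has mean zero on the torus and equals $u$ on the unit cube. By Fourier series there is a periodic field $F$ with ${\rm div}\,F=\tilde u$ and $\|F\|_{H^1}\lesssim\|u(x,\cdot)\|_{L^2}$. Taking $f=\chi F/p$ in (8) gives $\|u(x,\cdot)\|_{L^2}^2\lesssim|a(x)|\,\|u(x,\cdot)\|_{L^2}$. Therefore $\int|u|p\,dy\lesssim|a(x)|$.

(3) By (8),
$$a_\nu(x)=\langle\nu\rangle^{-1}\Big[\int(u\nabla_yp)\,e_\nu\,dy+\nu\int(up)\,e_{-\nu}\,dy\Big].$$
This is a bounded linear map of the pair $(u\nabla_yp,\,up)$ from $L^2(dy)$ to $\ell^2$. Multiply the pair by a smooth cutoff in $x$ that equals one on $\mathcal X$ and is supported in $(-\pi,\pi)^{d_x}$. This gives periodic functions of bounded $C^s$ norm. Apply the map to them and to their approximations from Lemma 8. ∎

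By (5) and (6), $\operatorname{Var}_r(n\widehat D)\le4\sigma_rnD+4\sigma_r^2$. Chebyshev's inequality then gives
$$\mathbb P_r\big(\widehat D\le D/2\big)\le\frac{16\sigma_r}{nD}+\frac{16\sigma_r^2}{(nD)^2},\qquad\text{while}\qquad\mathbb E_p(n\widehat D)^2\le4\sigma^2.\tag{9}$$

**Threshold.** For the weights of Theorem 3, $|k|\lesssim\log n$ and $\sum\lambda_\nu^2\lesssim\log n$. So $\sigma$ and $\sigma_r$ are at most $\sigma_0=C\log^{3/2}n$. By Chebyshev's inequality, $\gamma=(1+2/\sqrt\alpha)\sigma_0$ satisfies the first claim. By (9), the second claim follows once we show that $nD\gtrsim\log^2n$.

**Choice of a frequency band.** Let $\varepsilon=n^{-\beta}\log^2n$. Let $M=2^J$ be the smallest power of two with $C_0M^{-s}\le\varepsilon$. For large $n$ we have $n^{-1/2}\le\varepsilon\le1$, $M^{-s}\asymp\varepsilon$ and $M\le n$. Put $b_0=a^{(1)}$ and $b_j=a^{(2^j)}-a^{(2^{j-1})}$. Then $b_j$ has degree at most $2^j$ and $|b_j|\lesssim2^{-js}$.

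Let $\Pi_0$ project onto the coordinates with $|\nu|_\infty\le1$, and let $\Pi_i$, $i\ge1$, project onto those with $2^{i-1}<|\nu|_\infty\le2^i$. If $\Delta\ge C\varepsilon\log n$, Lemma 12 gives $\int|a^{(M)}|\,dr_x\ge3(J+1)\varepsilon$. So for some $i\le J$,
$$v:=\Pi_ia^{(M)}=\sum_{j=i}^J\Pi_ib_j\qquad\text{satisfies}\qquad\int|v|\,dr_x\ge3\varepsilon,\quad|\Pi_ia-v|\le\varepsilon .$$

We have $D=\sum_{\omega,\nu}\mu_\omega\lambda_\nu|\int e_\omega a_\nu\,dr_x|^2$. Let $g=\sum_\omega\hat g_\omega e_\omega$ have degree at most $n^6$ and take values in the range of $\Pi_i$. By Cauchy–Schwarz,
$$D\gtrsim\frac{(\int\langle g,a\rangle\,dr_x)^2}{\mathcal E(g)},\qquad\mathcal E(g)=2^{id_y/2}\sum_{|\omega|_\infty\le n^6}\langle\omega\rangle^{d_x}|\hat g_\omega|^2.\tag{10}$$
In each dimension we choose $g$ so that
$$D\gtrsim(\log n)^{-2}\min\{\varepsilon^2M^{-d_*},\ \varepsilon^{1+\kappa}\}.\tag{11}$$
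The minimum is of order $\varepsilon^{1/\beta}\ge n^{-1}\log^4n$, so (11) completes the proof.

**Case $d_x\ge3$.** Take $g=v$. Then $\int\langle v,a\rangle\,dr_x\ge\int(|v|^2-\varepsilon|v|)\,dr_x\ge6\varepsilon^2$. By the triangle inequality, and because $i\le j$ in each term,
$$\mathcal E(v)^{1/2}\lesssim\sum_{j=i}^J2^{j(d_*/2-s)}\lesssim(\log n)\max\{1,\varepsilon M^{d_*/2}\}.$$
This gives (11).

**Case $d_x\le2$.** Take the smoothed sign $g=v/(\varepsilon^2+|v|^2)^{1/2}$. Then $|g|\le1$ and $\langle g,v\rangle\ge|v|-\varepsilon$, so $\int\langle g,a\rangle\,dr_x\ge\varepsilon$.

By Bernstein's inequality, $g$ has Lipschitz constant $O(M/\varepsilon)=O(n^2)$. Its Fejér mean of degree $n^6$ is therefore within $O(1/n)$ of it uniformly, and passing to that mean does not increase $\mathcal E$. So (10) gives $D\gtrsim\varepsilon^2/\mathcal E(g)$.

*If $d_x=2$:* the Jacobian of $v\mapsto v/(\varepsilon^2+|v|^2)^{1/2}$ is symmetric, with eigenvalues in $[0,1/\varepsilon]$. Hence $|\nabla g|^2\le\varepsilon^{-1}\langle\nabla g,\nabla v\rangle$. Integrating by parts on the torus,
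$$\int|\nabla g|^2dx\le\frac1\varepsilon\int|(\partial_1^2+\partial_2^2)v|\,dx\lesssim\frac1\varepsilon\sum_{j=i}^J2^{j(2-s)} .$$
It follows that
$$\mathcal E(g)\lesssim M^{d_y/2}+\frac1\varepsilon\sum_{j\le J}2^{j(d_*-s)}\lesssim(\log n)\max\{\varepsilon^{-1},M^{d_*}\},$$
which gives (11).

*If $d_x=1$:* the curve $g$ is a projection of the spherical curve $(v,\varepsilon)/(\varepsilon^2+|v|^2)^{1/2}$. For almost every $\theta$, the function $\theta^\top(v,\varepsilon)$ is a nonzero trigonometric polynomial with at most $2M$ zeros. By Lemma 10, $\int|g'|\,dx\le2\pi M$. Since $|g|\le1$,
$$\sum_\omega4\sin^2(\omega h/2)|\hat g_\omega|^2=\int|g(x+h)-g(x)|^2dx\le4\pi M|h| .$$
Taking $h=2^{-j}$ shows that the frequencies $2^j\le|\omega|<2^{j+1}$ contribute $O(M)$ to $\sum\langle\omega\rangle|\hat g_\omega|^2$. So $\mathcal E(g)\lesssim M^{d_*}\log n$, which gives (11). ∎

### A.4 PROOF OF THEOREM 4

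A test that detects $\varepsilon$ forces a total variation distance of at least $1-2\alpha$ between any mixture of nulls and any mixture of alternatives with $\Delta\ge\varepsilon$. We exhibit mixtures that are much closer. Let $M_1=n^{2/(4s+d)}$ and $M_2=(n^2N)^{1/(4s+d+d_x)}$, so that $\rho=\min(M_1,M_2)^{-s}$.

**Case $M_1\le M_2$.** This is Ingster's argument. Take $M=\lceil M_1\rceil$, let $r_x$ be uniform on the cores, and use (7) with independent uniform signs $\pm1$. Then $\Delta=\varepsilon$, and the unlabeled covariates carry no information. Put $g_{ij}=\varepsilon^2\iint\zeta_i^2\psi_j^2p^{-1}dy\,dr_x\lesssim\varepsilon^2/(m_xm_y)$. With $\tau'$ an independent copy of $\tau$, the $\chi^2$-divergence of the mixture from the null is
$$\mathbb E\Big(1+\sum_{i,j}\tau_{ij}\tau'_{ij}g_{ij}\Big)^n-1\le\exp\Big(\frac{n^2}2\sum_{i,j}g_{ij}^2\Big)-1\le e^{Cc_0^4}-1 .$$
This is arbitrarily small for small $c_0$.

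**Case $M_2<M_1$.** We follow the heavy-and-light scheme of Chan et al. (2014) and Diakonikolas and Kane (2016). Here $N=M_2^{d_x}(M_2/M_1)^{4s+d}<M_2^{d_x}$. Take $M=\lceil4M_2\rceil$, so that $m_x\ge4N$.

*The priors.* Independently make each cell *heavy* with probability $N/m_x$, and *light* otherwise. Give cell $i$ the weight $w_i=1/N$ if heavy and $w_i=1/m_x$ if light. Let $W=\sum_iw_i\ge1$, and let $r_x$ put mass $w_i/W$ uniformly on core $i$. We use this random $r_x$ under both hypotheses.

Under the alternative, use (7) with zero signs on heavy cells and independent uniform signs $\pm1$ on light cells. With probability at least $1-1/N$ there are at most $2N$ heavy cells. In that event $W\le3$ and at least half of the cells are light, so $\Delta\ge\varepsilon/6$.

*Poissonization.* From core $i$, independently draw $n_i\sim{\rm Poi}(2nw_i)$ labeled points and $n_i'\sim{\rm Poi}(2Nw_i)$ unlabeled points. In random order, these form i.i.d. samples of sizes ${\rm Poi}(2nW)$ and ${\rm Poi}(2NW)$. The sizes exceed $n$ and $N$ with probability $1-O(1/n)$. It therefore suffices to show that the two mixtures are close in this experiment. Under both, the cells are independent and the covariates have the same law.

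*One cell.* Given the covariates, let $\pi_i$ be the posterior probability that cell $i$ is light. Since $n\le N$, Bayes' rule gives
$$\pi_i\le\frac{m_x^{-(n_i+n_i')}}{(N/m_x)\,N^{-(n_i+n_i')}\,e^{-2(n+N)/N}}\le\frac{e^4N}{m_x}\qquad\text{whenever }n_i\ge2 .$$
Let $x_1,\dots,x_{n_i}$ be the labeled covariates in the cell. Given the covariates, the $\chi^2$-divergence between the two laws of the cell's responses is
$$\pi_i^2\Big(\mathbb E\prod_{h\le n_i}(1+Z_h)-1\Big),\qquad Z_h=\varepsilon^2\sum_j\tau_j\tau_j'\int\frac{\psi_j(y)^2}{p(y|x_h)}\,dy,$$
where the $\tau_j,\tau_j'$ are independent uniform signs.

We have $\mathbb EZ_h=0$ and $\mathbb EZ_h^2\lesssim\varepsilon^4/m_y$, and $|Z_h|\le1$ for small $c_0$. Expand the product. The linear terms have mean zero, and each higher term has mean $O(\varepsilon^4/m_y)$ by Cauchy–Schwarz. So the divergence is at most $C\pi_i^2\,2^{n_i}1\{n_i\ge2\}\,\varepsilon^4/m_y$.

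In taking the expectation, one factor $\pi_i$ may be replaced by the indicator that the cell is light. In a light cell, $n_i\sim{\rm Poi}(2n/m_x)$ with $2n/m_x\le1/2$. Hence
$$\mathbb E\big[\pi_i^2\,2^{n_i}1\{n_i\ge2\}\big]\lesssim\frac N{m_x}\Big(\frac n{m_x}\Big)^2 .$$

*All cells.* The Kullback–Leibler divergence adds over cells and is bounded by the $\chi^2$-divergence. It is therefore at most
$$\frac{Cn^2N\varepsilon^4}{m_x^2m_y}=Cc_0^4\,n^2N\,M^{-(4s+d+d_x)}\le Cc_0^4 .$$
Pinsker's inequality finishes the proof. ∎

### A.5 PROOF OF PROPOSITION 5

Extend the i.i.d. sequence $(x_j')$ beyond $t$. Write $\phi_j=\phi(x_j')$ and $\Sigma=\mathbb E\phi\phi^\top$, and define
$$f_j=\mathbb E\operatorname{tr}(\Sigma A_j^{-1}),\qquad g_j=\mathbb E\operatorname{tr}\big((\Sigma^{1/2}A_j^{-1}\Sigma^{1/2})^2\big)=\mathbb E\,k_j(x,x')^2 .$$
Since $A_j^{-1}$ decreases in the positive semidefinite order, $g_j$ is nonincreasing. By the Sherman–Morrison formula,
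$$A_j^{-1}-A_{j+1}^{-1}=\frac{A_j^{-1}\phi_{j+1}\phi_{j+1}^\top A_j^{-1}}{1+\phi_{j+1}^\top A_j^{-1}\phi_{j+1}},$$
and the denominator is at most two. Multiplying by $\Sigma$ and taking expected traces gives $f_j-f_{j+1}\ge g_j/2$.

Clearly $f_j\le1$. The same formula and exchangeability, used as in Mourtada and Rosasco (2022), give
$$f_j=\mathbb E\,\phi_{j+1}^\top A_j^{-1}\phi_{j+1}\le2\,\mathbb E\,\phi_{j+1}^\top A_{j+1}^{-1}\phi_{j+1}=\frac{2\,\mathbb E\operatorname{tr}(I-A_{j+1}^{-1})}{j+1}\le\frac{2q}{j+1}.$$
Summing $f_j-f_{j+1}\ge g_t/2$ over $\lfloor t/2\rfloor\le j\le t$ yields $tg_t/4\le f_{\lfloor t/2\rfloor}\le\min\{1,4q/t\}$. ∎

### A.6 PROOF OF THEOREM 6

Write $M=2^J$, $m_x=M^{d_x}$ and $m_y=M^{d_y}$. We first condition on the $t$ covariates that define $k_t$, so that $D$ and $\sigma_r$ are functions of them.

**Level.** We have $q\lesssim m_x$ and $N/2\le t\le N$. Lemma 12 and Proposition 5 give, for every $r\in\mathcal R$ including $r=p$,
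$$\mathbb E\sigma_r^2\lesssim\frac{m_y}N\min\Big\{1,\frac{m_x}N\Big\}\lesssim\frac{m_xm_y}{N(N+m_x)} .$$
Choose $C_1$ so that $\mathbb E\sigma_r^2\le\bar\sigma^2$. The level is then at most $\alpha$, by (9) and Markov's inequality.

**A smooth approximation of the signal.** Let $b=a^{(M)}$. Write $b(x)=B\phi(x)$, where $\|B\|_F^2=\sum_\omega|\hat b_\omega|^2/\mu_\omega$. Put $\Gamma=\sum_{j=0}^J2^{j(d_x/2-s)}$. The normalizing sum in $\mu_\omega$ is $O(\Gamma)$. For $j\le J$,
$$\sum_{|\omega|_\infty>2^j}|\hat b_\omega|^2\le\int|b-a^{(2^j)}|^2dx\lesssim2^{-2js}.$$
Summing over dyadic shells gives $\|B\|_F^2\lesssim\Gamma^2$.

If $d_x>2s$, then $\Gamma^2\lesssim m_xM^{-2s}\le m_x\rho^2$. Otherwise $\Gamma\lesssim\log n$, while $N\rho^2\ge n^{d/(4s+d)}$. In both cases,
$$\|B\|_F^2\lesssim(N+m_x)\rho^2.\tag{12}$$

**Power.** Let $\|b\|^2=\int|b|^2dr_x$. If $\Delta\ge C\rho$ with $C$ large, Lemma 12 gives $\|b\|\gtrsim\Delta$ and $\sup|a-b|\le C_0\rho\le\|b\|/2$. So $\int\langle b,a\rangle\,dr_x\ge\|b\|^2/2$.

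Let $G=\int a\phi^\top dr_x$, keeping only the rows with $|\nu|_\infty\le M$. Then $D=\|GA_t^{-1/2}\|_F^2$ and $\int\langle b,a\rangle\,dr_x=\langle B,G\rangle_F$. By Cauchy–Schwarz,
$$\frac{\|b\|^4}4\le D\,\|BA_t^{1/2}\|_F^2=D\Big(\|B\|_F^2+\sum_{i\le t}|b(x_i')|^2\Big).$$
By Markov's inequality, with probability at least $1-\alpha/2$ we have both $\sum_i|b(x_i')|^2\le4N\|b\|^2/\alpha$ and $\sigma_r^2\le4\bar\sigma^2/\alpha$. On this event, (12) gives $D\gtrsim\|b\|^2/(N+m_x)$. Therefore
$$\frac{n'D}{\bar\sigma}\gtrsim\frac{n\Delta^2}{\sqrt{m_xm_y}+m_x\sqrt{m_y/N}}\gtrsim\frac{\Delta^2}{\rho^2}.$$
The last step uses $M\le2\rho^{-1/s}$ and the two terms of (3). For large $C$, the threshold is below $n'D/2$, and (9) bounds the conditional type II error by $\alpha/2$. ∎

### A.7 PROOF OF PROPOSITION 7

Since $p$ does not depend on $x$, we have $H_p=k(x,x')h(y,y')$ for a positive definite $h$. Scale $k$ so that $k(x,x)=1$, and let $\sigma_h^2=\mathbb E_ph^2$. The atom of $r_x$ gives $\sigma\ge\sigma_h/2$.

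Let $m$ be the signed measure $(|x-x_0|^2-\frac1{16})\,r_x(dx)$. By Bochner's theorem and Cauchy–Schwarz,
$$D=c_0^2\iint k\,dm\,dm\iint h(y,y')\psi(y)\psi(y')\,dy\,dy'\lesssim\sigma_h\sup_\omega|\hat m(\omega)|^2 .$$
The uniform law on a centered sphere of radius $R$ in $\mathbb R^3$ has Fourier transform $\sin(R|\omega|)/(R|\omega|)$. Its derivative in $R$ is at most $2/R$ in absolute value, for every $\omega$. The measure $m$ is $t/4$ times the difference of two concentric uniform laws, whose radii are near $1/4$ and differ by $O(t)$. Hence $\sup|\hat m|\lesssim t^2$ and $D\lesssim t^4\sigma$. Also $|u|\lesssim t$ on the support of $r_x$. Lemma 11 now applies for $t\le c_\eta n^{-1/4}$. ∎
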